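\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[Instability of least squares under random sampling]
{Instability of Least Squares Approximation under Random Sampling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Xu and Zhang: least squares
approximation of degree $m$ from $n$ i.i.d.\ Jacobi samples is exponentially
ill-conditioned below a critical sampling rate, which is $n\asymp m^2$ for uniform
samples. The proof uses one explicit polynomial, a binomial tail bound and Jensen's
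inequality. It also removes the loss in the exponent of the original theorem and makes
the failure probability exponentially small. The same polynomial yields the
impossibility theorem for random samples. A related argument shows that the logarithm
in the sampling rate of Cohen, Davenport and Leviatan is necessary.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Suppose that a function $f$ on $X:=[-1,1]$ is observed at points $x_1,\dots,x_n$ drawn
independently from a probability measure $\rho_X$. Let $\PP_m$ denote the polynomials
of degree at most $m$, where $1\le m<n$. The least squares approximation of $f$ is
\[
P_m^n(f):=\mathop{\arg\min}_{p\in\PP_m}\|p-f\|_{n,2},\qquad
\|f\|_{n,2}:=\Big(\frac1n\sum_{i=1}^n|f(x_i)|^2\Big)^{1/2}.
\]
With $\|\cdot\|$ the norm of $L^2(X,\rho_X)$, its condition number is
\[
\kappa_2(P_m^n):=\sup_{\|h\|_{n,2}\ne0}\frac{\|P_m^n(h)\|}{\|h\|_{n,2}}.
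\]
Following \cite{XZ}, we call $P_m^n$ \emph{stable} if there are constants $L,C,s>0$
such that $\kappa_2(P_m^n)\le L$ with probability at least $1-Cn^{-s}$.

Throughout, $\rho_X$ is given by a \emph{modified Jacobi} weight function,
\begin{equation}\label{weight}
{\rm d}\rho_X=g(x)(1-x)^\alpha(1+x)^\beta\dd x,\qquad
\alpha,\beta>-1,\qquad \gamma:=\max\{\alpha,\beta\}>-\tfrac12,
\end{equation}
where $0<c_1\le g\le c_2$ almost everywhere. The \emph{Jacobi} weights are those with
constant $g$. They include the uniform measure, for which $\gamma=0$.

\subsubsection{Sampling rate and stability}
The standard sufficient condition for stability is due to Cohen, Davenport and Leviatan.

\begin{theorem}[{\cite[Theorem 1]{CDL}}]\label{thm:CDL}
Let $K(m):=\sup_{x\in X}\sum_{j=0}^m|L_j(x)|^2$, where $\{L_j\}_{j=0}^m$ is an
orthonormal basis of $\PP_m$ in $L^2(X,\rho_X)$. For every $s>0$ there is $\iota>0$
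such that, if $K(m)\le\iota n/\log n$, then with probability at least $1-2n^{-s}$,
\[
\tfrac12\|p\|^2\le\|p\|_{n,2}^2\le\tfrac32\|p\|^2\quad\text{for all }p\in\PP_m.
\]
\end{theorem}

For the weights \eqref{weight}, this gives stability once $n/\log n$ exceeds a multiple
of $m^{2(1+\gamma)}$. Xu and Zhang proved that the power $2(1+\gamma)$ cannot be lowered.

\begin{theorem}[{\cite[Theorem 1.4]{XZ}}]\label{thm:XZ}
Let $g\equiv c$ in \eqref{weight}, and put $\bar c:=c\,2^{\min\{\alpha,\beta\}}/(1+\gamma)$.
Suppose that $m<n$ and $n\asymp m^{1/\tau}$, where $\frac1{2(1+\gamma)}<\tau\le1$.
Then for $0<s<2(1+\gamma)\tau-1$ and all large $n$, with probability at least
$1-2e^2\bar c\,n^{-s}$,
\[
\kappa_2(P_m^n)\ge\frac{\eta}{n^{(1+\gamma)\tau}}\,\nu^{n^{r_s}},\qquad
r_s:=\frac{2(1+\gamma)\tau-1-s}{1+2\gamma}.
\]
The constants $\eta>0$ and $\nu>1$ depend on $\alpha,\beta$ and the constants implicit
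in $n\asymp m^{1/\tau}$.
\end{theorem}

Their proof adapts the method of Coppersmith and Rivlin \cite{CR} and of Adcock, Platte
and Shadrin \cite{APS}, in which the first zeros of a Chebyshev polynomial are moved
onto the sampling points. Each zero has to be compared with the point that replaces it,
so a simultaneous bound on the order statistics is needed. This bound is the source of
the loss $s$. The resulting product is estimated by Stirling's formula, and bounds for
Jacobi polynomials then carry the result from the supremum norm to $L^2$. This suggests
our first question.

\smallskip
\textbf{Question I.} \emph{Can Theorem \ref{thm:XZ} be proved by counting the points in
a single interval, without knowing where in that interval they lie?}

\subsubsection{Impossibility theorem}
An \emph{approximation procedure} is a sequence of maps $\phi_n:C(X)\to C(X)$, possibly
nonlinear, such that $\phi_n(f)$ is determined by $f(x_1),\dots,f(x_n)$. Write
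$\|\cdot\|_\infty$ for the supremum norm on $X$, and $\|f\|_{n,\infty}:=\max_i|f(x_i)|$.
The condition number of $\phi_n$ is
\begin{equation}\label{kinf}
\kappa_\infty(\phi_n):=\sup_{f\in C(X)}\lim_{\delta\to0^+}
\sup_{0<\|h\|_{n,\infty}\le\delta}
\frac{\|\phi_n(f+h)-\phi_n(f)\|_\infty}{\|h\|_{n,\infty}}.
\end{equation}
For compact $E\subset\mathbb C$, let $B(E)$ consist of the functions continuous on $E$
and analytic in its interior, with norm $\|f\|_E:=\sup_E|f|$.

Platte, Trefethen and Kuijlaars \cite{PTK} showed that, on equispaced points, fast
convergence on $B(E)$ forces $\kappa_\infty(\phi_n)$ to grow exponentially. This
\emph{impossibility theorem} was extended in \cite{APS} to deterministic points
equidistributed for \eqref{weight}, and in \cite[Theorem 1.5]{XZ} to random points.
The random version again loses $s$ in the exponent.

\smallskip
\textbf{Question II.} \emph{Does the impossibility theorem hold for random points with
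the same exponent as for deterministic points?}

\subsection{Our contribution}
We answer both questions affirmatively. For $\tau>\frac1{2(1+\gamma)}$, put
\begin{equation}\label{r}
r:=\frac{2(1+\gamma)\tau-1}{1+2\gamma}>0.
\end{equation}

\subsubsection{Answer for Question I}
Our main result is the following form of Theorem \ref{thm:XZ}.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n$ be i.i.d.\ with law \eqref{weight}. Suppose that $m<n$ and
$n\asymp m^{1/\tau}$, where $\frac1{2(1+\gamma)}<\tau\le1$. Then for all large $n$,
with probability at least $1-\nu^{-n^r}$,
\[
\kappa_2(P_m^n)\ge\frac{\eta}{n^{(1+\gamma)\tau}}\,\nu^{n^r}.
\]
The constants $\eta>0$ and $\nu>1$ depend only on the weight and the constants implicit
in $n\asymp m^{1/\tau}$.
\end{theorem}

This contains Theorem \ref{thm:XZ}, since $r>r_s$ and $\nu^{-n^r}\le2e^2\bar c\,n^{-s}$
for all large $n$.

The proof multiplies a power of the Fej\'er kernel by linear factors that vanish at the
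sampling points near an endpoint. Constructions of this general shape are well known for
equispaced points. See Kahn, Linial and Samorodnitsky \cite{KLS}, Borwein, Erd\'elyi and
K\'os \cite[Lemma 5.7]{BEK}, and Sherstov \cite{She}. Erd\'elyi \cite{Erd} used one in a
short proof of an estimate of Coppersmith--Rivlin type. Powers of the Fej\'er kernel are
also a classical tool for localization, going back to Jackson.

In the works just cited the polynomial is evaluated at one point, where its size depends
on the positions of the prescribed zeros. We average its logarithm over a short interval
instead. By an elementary bound for logarithmic potentials, each zero then costs a
constant wherever it lies, so only the number of zeros matters. Jensen's inequality
turns the same average directly into an $L^2$ bound.

In \cite[Corollary 1.1]{XZ} the optimal sampling rate is identified up to a logarithmic
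factor. The Fej\'er kernel also settles this factor.

\begin{corollary}\label{cor:rate}
Let $x_1,\dots,x_n$ be i.i.d.\ with law \eqref{weight}, and let $m=m(n)<n$. There is
$C>0$ such that $P_m^n$ is stable if $n\ge Cm^{2(1+\gamma)}\log n$. Conversely, if
$P_m^n$ is stable, then $n\ge c\,m^{2(1+\gamma)}\log n$ for some $c>0$ and all large $n$.
\end{corollary}

The converse uses the event that an interval at the endpoint contains no sample. Kane,
Karmalkar and Price \cite[Lemma 5.1]{KKP} used this event for a lower bound in the
supremum norm.

\subsubsection{Answer for Question II}
The exponent $r$ below is the one obtained for deterministic points in
\cite[Theorem 4.2]{APS}.

\begin{theorem}\label{thm:imp}
Let $x_1,x_2,\dots$ be i.i.d.\ with law \eqref{weight}, and let $E\subset\mathbb C$ be
compact with $X$ in its interior. Let $M<\infty$, $\sigma>1$ and
$\tau>\frac1{2(1+\gamma)}$. Suppose that, on an event of probability $P_0$, an
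approximation procedure satisfies
\begin{equation}\label{acc}
\|f-\phi_n(f)\|_\infty\le M\sigma^{-n^\tau}\|f\|_E
\quad\text{for all }f\in B(E)\text{ and }n\ge1.
\end{equation}
Then for all large $n$, with probability at least $P_0-\nu^{-n^r}$,
\[
\kappa_\infty(\phi_n)\ge\tfrac12\,\nu^{n^r}.
\]
The constant $\nu>1$ depends only on the weight, $\sigma$ and $E$.
\end{theorem}

\begin{remark}
For fixed $P_0,C,s>0$ and all large $n$, we have $P_0-\nu^{-n^r}\ge(1-Cn^{-s})P_0$ and
$\frac12\nu^{n^r}\ge e^{n^{r_s}}$. Hence Theorem \ref{thm:imp} contains
\cite[Theorem 1.5]{XZ}.
\end{remark}

\subsection{Organization}
Section \ref{sec:pre} records elementary facts about the weight and the Fej\'er kernel.
Section \ref{sec:poly} constructs and estimates the polynomial. Section \ref{sec:main}
proves Theorem \ref{thm:main} and Corollary \ref{cor:rate}, and Section \ref{sec:imp}
proves Theorem \ref{thm:imp}. The proof of Theorem \ref{thm:main} uses no result from
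the papers cited above.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The sampling points are distinct almost surely, and we assume that they are. Since
$m<n$, we may define
\[
D(n,m):=\sup_{0\ne p\in\PP_m}\frac{\|p\|}{\|p\|_{n,2}},\qquad
B(n,m):=\sup_{0\ne p\in\PP_m}\frac{\|p\|_\infty}{\|p\|_{n,\infty}}.
\]
The projection $P_m^n$ fixes $\PP_m$ and does not increase $\|\cdot\|_{n,2}$, so
\begin{equation}\label{kD}
\kappa_2(P_m^n)=D(n,m).
\end{equation}
Replacing $x$ by $-x$ if necessary, we assume that $\gamma=\alpha$. Given an integer
$k\ge2$, we use the rescaled distance to the endpoint $1$,
\[
u:=\tfrac12k^2(1-x)\in[0,k^2],
\]
and regard functions of $x$ also as functions of $u$.

\subsection{The weight near the endpoint}
On $0\le x\le1$, that is, on $0\le u\le k^2/2$, the factor $g(x)(1+x)^\beta$ lies
between two positive constants. There ${\rm d}\rho_X$ is therefore comparable to
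$k^{-2(1+\gamma)}u^\gamma\dd u$. Consequently there are $a,b>0$, depending only on the
weight, such that
\begin{align}
\|p\|^2&\ge a\,k^{-2(1+\gamma)}\int_0^1|p|^2u^\gamma\dd u
&&\text{for every polynomial }p,\label{W1}\\
\rho_X(u\le t)&\le b\,(t/k^2)^{1+\gamma}&&\text{for every }t>0.\label{W2}
\end{align}
For $t>k^2/2$, the bound \eqref{W2} holds trivially if we take $b\ge2^{1+\gamma}$.

\subsection{The Fej\'er kernel}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and write $x=\cos2\theta$ with
$0\le\theta\le\pi/2$. Then $u=k^2\sin^2\theta$, and
\[
F(x):=\frac{1-T_k(x)}{k^2(1-x)}=\frac{\sin^2k\theta}{u}
\]
is a polynomial of degree $k-1$, because $T_k(1)=1$. It satisfies
\begin{equation}\label{F}
0\le F\le1/u\quad\text{on }X,\qquad\qquad F\ge1/e\quad\text{for }0\le u\le1.
\end{equation}
The first bound is clear. If $u\le1$, then $2\theta/\pi\le\sin\theta\le1/k$, so
$k\theta\le\pi/2$. Hence $\sin k\theta\ge\frac2\pi k\theta\ge\frac2\pi\sqrt u$, which
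gives $F\ge4/\pi^2>1/e$.

\section{The growth of polynomials bounded on random sampling points}\label{sec:poly}

\subsection{The lower bounds of $B(n,m)$ and $D(n,m)$}
Both of our theorems follow from the next lemma.

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_n$ be i.i.d.\ with law \eqref{weight}, let $1\le m<n$, and put
\[
\lambda:=\Big(\frac{m^{2(1+\gamma)}}{n}\Big)^{\frac1{1+2\gamma}}.
\]
There are $c_0,\eta_0>0$, depending only on the weight, such that if $c_0\lambda\ge1$,
then with probability at least $1-e^{-c_0\lambda}$,
\[
B(n,m)\ge e^{c_0\lambda}\qquad\text{and}\qquad
D(n,m)\ge\frac{\eta_0}{m^{1+\gamma}}\,e^{c_0\lambda}.
\]
\end{lemma}

\subsection{The proof of Lemma \ref{lem:key}}
Each sampling point near the endpoint will be removed by a factor of degree less than
$2k$. There are about $nk^{-2(1+\gamma)}$ such points, and we can afford about $m/k$
factors. These two numbers agree when both equal $\lambda$.

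\begin{proof}[Proof of Lemma \ref{lem:key}]
With $c_0\le1/8$ to be fixed in Step 1, set
\[
\ell:=\lceil c_0\lambda\rceil\le2c_0\lambda,\qquad k:=\lfloor m/(2\ell)\rfloor.
\]
Since $\lambda=m(m/n)^{1/(1+2\gamma)}\le m$, we have $\ell\le m/4$. Thus $k\ge2$ and
$k\ge m/(4\ell)$. Call a sampling point \emph{near} if $u\le e^5$ at that point.

\smallskip
\textbf{Step 1. Few points are near.}
Let $q:=\rho_X(u\le e^5)$. By \eqref{W2},
\begin{equation}\label{count}
\frac{nq}{\ell}
\le b\,\frac n\ell\Big(\frac{16e^5\ell^2}{m^2}\Big)^{1+\gamma}
=b\,(16e^5)^{1+\gamma}\Big(\frac\ell\lambda\Big)^{1+2\gamma}\le e^{-2}.
\end{equation}
The last inequality holds for a small enough $c_0$, because $\ell/\lambda\le2c_0$ and
$1+2\gamma>0$. The probability that at least $\ell$ points are near is then at most
\[
\binom n\ell q^\ell\le\Big(\frac{enq}{\ell}\Big)^\ell\le e^{-\ell}\le e^{-c_0\lambda}.
\]
From now on, suppose that at most $\ell$ points are near.

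\smallskip
\textbf{Step 2. A polynomial that is small at the sampling points.}
List the $u$-values of the near points, and pad the list with zeros to obtain
$v_1,\dots,v_\ell\in[0,e^5]$. Define
\[
p:=F^{2\ell}\prod_{j=1}^\ell(u-v_j).
\]
Its degree is $2\ell(k-1)+\ell\le m$, and it vanishes at the near points. At every other
sampling point we have $0<u-v_j\le u$, so \eqref{F} gives
$|p|\le u^{-2\ell}u^\ell\le e^{-5\ell}$. Therefore
\begin{equation}\label{small}
\|p\|_{n,2}\le\|p\|_{n,\infty}\le e^{-5\ell}.
\end{equation}

\smallskip
\textbf{Step 3. The polynomial is much larger on $0\le u\le1$.}
Since $\log|t|$ is negative only for $|t|<1$, every real $v$ satisfies
\[
\int_0^1\log|u-v|\dd u\ge\int_{-1}^1\log|t|\dd t=-2.
\]
Also $\log F\ge-1$ on $0\le u\le1$ by \eqref{F}. Hence $\int_0^1\log|p|\dd u\ge-4\ell$,
and in particular $\|p\|_\infty\ge e^{-4\ell}$. By Jensen's inequality,
\[
\int_0^1|p|^2u^\gamma\dd u
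\ge\exp\Big(\int_0^1\big(2\log|p|+\gamma\log u\big)\dd u\Big)\ge e^{-8\ell-\gamma}.
\]
Now \eqref{W1} and $k\le m$ give $\|p\|\ge\eta_0m^{-(1+\gamma)}e^{-4\ell}$, with
$\eta_0:=(ae^{-\gamma})^{1/2}$. Dividing these lower bounds for $\|p\|_\infty$ and
$\|p\|$ by \eqref{small} proves the lemma, since $\ell\ge c_0\lambda$.
\end{proof}

\begin{remark}
Randomness enters only in Step 1. For the deterministic equidistributed points of
\cite{APS}, at most $1+(n-1)q$ points are near. By \eqref{count}, their number is at most
$\lfloor1+\ell/e^2\rfloor\le\ell$. Steps 2 and 3 therefore also reprove the lower bound
for $B(n,m)$ in \cite[Corollary 3.2]{APS}.
\end{remark}

\section{The proof of Theorem \ref{thm:main} and Corollary \ref{cor:rate}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $c_3,c_4>0$ with $c_3n^\tau\le m\le c_4n^\tau$ for all large $n$. By \eqref{r},
\begin{equation}\label{nu}
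e^{c_0\lambda}\ge\nu^{n^r},\qquad
\nu:=\exp\Big(c_0\,c_3^{\frac{2(1+\gamma)}{1+2\gamma}}\Big)>1.
\end{equation}
In particular $c_0\lambda\ge1$ for all large $n$. The theorem follows from
Lemma \ref{lem:key} and \eqref{kD}, with $\eta:=\eta_0c_4^{-(1+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We begin with sufficiency. For a Jacobi weight, the orthonormal polynomial of degree $j$
has supremum norm $O((j+1)^{\gamma+1/2})$; see \cite[(4.3.3) and Theorem 7.32.1]{Sze}.
Hence $K(m)=O(m^{2(1+\gamma)})$. Since
$K(m)=\sup_{0\ne p\in\PP_m}\|p\|_\infty^2/\|p\|^2$, the same bound holds for
\eqref{weight}. If $C$ is large enough, Theorem \ref{thm:CDL} and \eqref{kD} give
$\kappa_2(P_m^n)\le\sqrt2$ with probability at least $1-2/n$.

For necessity, fix $L>0$. We show that there are $C_L$ and $m_L$ such that
\begin{equation}\label{tail}
P\big(\kappa_2(P_m^n)>L\big)\ge\tfrac12\exp\big(-2C_L\,n/m^{2(1+\gamma)}\big)
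\qquad\text{for }m_L\le m<n.
\end{equation}
Stability requires the left side to be $O(n^{-s})$ for some $L,s>0$, so \eqref{tail}
gives the conclusion when $m\ge m_L$. When $m<m_L$, the conclusion is trivial for large $n$.

Let $j:=\lceil\gamma\rceil+1$, $k:=\lfloor m/j\rfloor\ge2$ and $p:=F^j\in\PP_m$. By
\eqref{W1} and \eqref{F},
\[
\|p\|^2\ge\frac{ae^{-2j}}{1+\gamma}\,k^{-2(1+\gamma)}.
\]
For $u\ge1$ we have
$p^2\le u^{-2j}\le u^{-2-\gamma}=(2+\gamma)\int_u^\infty t^{-3-\gamma}\dd t$. Thus, for
$A\ge1$, Fubini's theorem and \eqref{W2} yield
\[
\int_{u>A}p^2\dd\rho_X
\le(2+\gamma)\int_A^\infty t^{-3-\gamma}\rho_X(u\le t)\dd t
\le\frac{(2+\gamma)b}{A}\,k^{-2(1+\gamma)}.
\]
Choose $A$, depending only on $L$ and the weight, so that this is at most
$\|p\|^2/(4L^2)$. By \eqref{W2}, there is $C_L$ such that
$q:=\rho_X(u\le A)\le C_Lm^{-2(1+\gamma)}\le1/2$ for all large $m$.

With probability $(1-q)^n\ge e^{-2nq}$, all the sampling points satisfy $u>A$. Given this
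event, the expectation of $\|p\|_{n,2}^2$ is
\[
\frac1{1-q}\int_{u>A}p^2\dd\rho_X\le\frac{\|p\|^2}{2L^2}.
\]
By Markov's inequality, $\|p\|_{n,2}<\|p\|/L$ with conditional probability at least
$1/2$. Together with \eqref{kD}, this proves \eqref{tail}.
\end{proof}

\section{The proof of Theorem \ref{thm:imp}}\label{sec:imp}

The reduction to $B(n,m)$ below is that of \cite{PTK}; see also \cite[Lemma 4.1]{APS}.

\begin{proof}[Proof of Theorem \ref{thm:imp}]
We may assume that $P_0>0$. Choose $R>1$ so that $E$ lies inside the ellipse with foci
$\pm1$ whose semiaxes sum to $R$. Bernstein's classical inequality states that
$\|p\|_E\le R^m\|p\|_\infty$ for all $p\in\PP_m$. Take
\[
m:=\Big\lfloor\frac{\log\sigma}{2\log R}\,n^\tau\Big\rfloor.
\]
Then $M\sigma^{-n^\tau}R^m\le M\sigma^{-n^\tau/2}\le1/2$ for all large $n$. On the event
\eqref{acc}, it follows that
\begin{equation}\label{repro}
\phi_n(0)=0,\qquad\|\phi_n(p)\|_\infty\ge\tfrac12\|p\|_\infty\quad\text{for all }p\in\PP_m.
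\end{equation}
This forces $m<n$. Otherwise $p=\prod_{i=1}^n(x-x_i)$ would lie in $\PP_m$ and satisfy
$\phi_n(p)=\phi_n(0)=0$.

Taking $f=0$ and $h=\delta p/\|p\|_{n,\infty}$ in \eqref{kinf}, we obtain from
\eqref{repro} that $\kappa_\infty(\phi_n)\ge\frac12B(n,m)$ on the event \eqref{acc}. For
large $n$ we have $m\ge c_3n^\tau$ with $c_3:=\log\sigma/(4\log R)$. Hence
Lemma \ref{lem:key} and \eqref{nu} give $B(n,m)\ge\nu^{n^r}$ outside an event of
probability at most $\nu^{-n^r}$. Both inequalities therefore hold with probability at
least $P_0-\nu^{-n^r}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APS}
B.~Adcock, R.~B. Platte and A.~Shadrin,
\emph{Optimal sampling rates for approximating analytic functions from pointwise samples},
IMA J. Numer. Anal. \textbf{39} (2019), 1360--1390.

\bibitem{BEK}
P.~Borwein, T.~Erd\'elyi and G.~K\'os,
\emph{Littlewood-type problems on $[0,1]$},
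Proc. London Math. Soc. \textbf{79} (1999), 22--46.

\bibitem{CDL}
A.~Cohen, M.~A. Davenport and D.~Leviatan,
\emph{On the stability and accuracy of least squares approximations},
Found. Comput. Math. \textbf{13} (2013), 819--834; correction published in 2018.

\bibitem{CR}
D.~Coppersmith and T.~J. Rivlin,
\emph{The growth of polynomials bounded at equally spaced points},
SIAM J. Math. Anal. \textbf{23} (1992), 970--983.

\bibitem{Erd}
T.~Erd\'elyi,
\emph{Coppersmith--Rivlin type inequalities and the order of vanishing of polynomials at $1$},
arXiv:1406.2560.

\bibitem{KLS}
J.~Kahn, N.~Linial and A.~Samorodnitsky,
\emph{Inclusion-exclusion: exact and approximate},
Combinatorica \textbf{16} (1996), 465--477.

\bibitem{KKP}
D.~Kane, S.~Karmalkar and E.~Price,
\emph{Robust polynomial regression up to the information theoretic limit},
arXiv:1708.03257.

\bibitem{PTK}
R.~B. Platte, L.~N. Trefethen and A.~B.~J. Kuijlaars,
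\emph{Impossibility of fast stable approximation of analytic functions from equispaced samples},
SIAM Rev. \textbf{53} (2011), 308--318.

\bibitem{She}
A.~A. Sherstov,
\emph{Algorithmic polynomials},
arXiv:1801.04607.

\bibitem{Sze}
G.~Szeg\H{o},
\emph{Orthogonal Polynomials}, 4th ed.,
Amer. Math. Soc., Providence, RI, 1975.

\bibitem{XZ}
Z.~Xu and X.~Zhang,
\emph{Stability of least squares approximation under random sampling},
arXiv:2407.10221.

\end{thebibliography}

\end{document}
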